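\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Correlated Information in Large Optimal Auctions\\ with Private Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study information design in a single-unit auction whose seller responds with a revenue-maximizing mechanism. Values are i.i.d.\ draws from any nonnegative prior with finite, positive variance. Signals may be asymmetric and arbitrarily correlated, provided that values remain private. We give a formula for the entire set of attainable pairs of revenue and buyers' surplus. Its error, relative to the gain from allocating efficiently rather than at random, vanishes as the number of buyers grows. When the highest value concentrates, as it does for every bounded prior, buyer-optimal information asymptotically gives a share $1/e$ of this gain to the buyers and $1/e$ to the seller, and wastes the rest. Independent signals then do strictly worse: if the prior is also unbounded, the buyers' best share is about $0.2815$, with or without symmetry. The formula fails for Pareto priors with tail index between one and two.
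\end{abstract}

\noindent\textbf{\textit{Keywords---}} information design; optimal auction; correlated signals; buyer-optimal information; large markets.

\section{Introduction}

A seller offers one good to $n$ buyers who are unsure what it is worth to them. An information designer decides what they learn, and the seller then picks the mechanism that earns the most. Which divisions of surplus can result, and which is best for the buyers? \citet{RS} answer this question for one buyer. \citet{CY} take up several buyers with binary values and find the best symmetric, independent signals. \citet{BHM} study bidder-optimal independent signals for more general priors.

Independence is a substantive restriction. A platform that recommends a product to one user \emph{instead of} another creates correlated signals. But without independence, revenue is no longer the expected highest virtual value, and the seller may extract rents through side bets \citep{CM}. Chen and Yang close their paper by pointing to this obstacle, which affects both the seller's revenue and the buyers' surplus.

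We solve the problem for large auctions. We drop independence of signals, symmetry of signals, and binary values. We keep private values, meaning that a buyer would not revise his estimate of his own value on seeing the other signals.

Let $p$ be the prior mean, $M_n$ the highest value, and $m_n=\E(M_n-p)^+$. Up to a vanishing term, $m_n$ is the gain from allocating efficiently rather than at random. Theorem \ref{main} determines the set of attainable outcomes, within $o(m_n)$, for every prior with finite, positive variance. The set is that of a monopolist with cost $p$ who faces one buyer, chosen by the designer from among the $n$. It contains the triangle of Roesler and Szentes for the value $(M_n-p)^+$. It also has a curved part, on which the designer sometimes passes over the best buyer in order to lower the price.

If $M_n$ concentrates, the shape of the prior drops out. The buyers' best surplus is $(1/e+o(1))m_n$. To attain it, the designer tells one buyer that the good suits him better than average, with a truncated Pareto posterior mean, and leaves all other buyers at the prior mean. Independent signals cannot match this, because they too often single out nobody or several rivals. Table \ref{tab} collects the results.

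\begin{table}[ht]
\centering
\caption{The buyers' best surplus as a share of $m_n$, for large $n$}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Prior & Correlated signals & Independent signals\\ \hline
Bounded & $1/e\approx0.3679$ & strictly less\\
Unbounded, finite variance, $M_n$ concentrates & $1/e$ & $\approx0.2815$\\
Any, finite variance & formula in Corollary \ref{cor} & not determined here\\ \hline
\end{tabular}
\end{table}

Several ingredients have precedents. The truncated Pareto signal is that of \citet{RS}. The division into $1/e$, $1/e$ and $1-2/e$ is the one that \citet{CS} find for a single buyer who can choose his \emph{value} distribution; related bounds appear in \citet{N} and \citet{BS}. Here the prior is fixed, and selection from a crowd supplies that freedom. Worst cases with one equal-revenue bidder occur in robust auction design when nature can correlate the values themselves, recently in \citet{B26}. The auctions in our revenue bound are variants of the two-price lotteries of \citet{HR}. Two neighboring problems are different from ours: \citet{A} inform the seller about buyers who know their values, and \citet{L} design information for a fixed second-price auction.

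Our argument has two parts. First, simple dominant-strategy auctions earn nearly $p$ plus the monopoly profit from the highest bidder, whatever the correlation. Second, we build signals against which no Bayesian mechanism does much better. The difficulty is that values are independent, so the selected buyer's signal carries news about those he was selected over. Hiding this news from them violates private values, and sharing it lets the seller read his signal from their bids. We cancel the news exactly, using the $\sqrt n$ fluctuations in the values of a small, secret group of buyers. This step needs finite variance, and Proposition \ref{heavy} shows that the theorem can fail without it.

Section \ref{model} sets up the model, Section \ref{results} states the main results, and Section \ref{solution} proves them. Section \ref{indep} treats independent signals. Section \ref{disc} discusses heavy tails and several goods, and Section \ref{concl} concludes. The remaining proofs are in the Appendix.

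\section{Model}\label{model}

The seller has one good and does not value it. The buyers are risk neutral. Their values $v_1,\dots,v_n$ are i.i.d.\ with distribution $H$ on $[0,\infty)$, mean $p$, and variance $\sigma^2\in(0,\infty)$. The prior $H$ stays fixed as $n$ grows. Write
\[
M_n=\max_i v_i,\qquad m_n=\E(M_n-p)^+ .
\]
Note that $0<m_1\le m_n\le\sigma\sqrt n$.

\subsection{Information structure}

An information structure is a profile of signals $s=(s_1,\dots,s_n)$ in standard Borel spaces, jointly distributed with the values. Buyer $i$ observes $s_i$, and his interim value is $x_i=\E[v_i\mid s_i]$. Our only restriction is \emph{private values}:
\begin{equation}\label{pv}
\E[v_i\mid s]=x_i\quad\text{almost surely, for every }i.
\end{equation}
A signal may carry information about the other buyers' values and beliefs. We call a structure \emph{independent} if the pairs $(v_i,s_i)$ are independent across buyers. Independent structures satisfy \eqref{pv}.

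\subsection{Information design problem}

The seller knows the structure but does not observe the signals. A direct mechanism specifies winning probabilities $q_i(s)$, with $\sum_iq_i\le1$, and integrable payments $t_i(s)$. It is \emph{optimal} if it maximizes expected revenue among Bayesian incentive compatible, interim individually rational mechanisms. Its outcome is the pair
\[
R=\E\sum_it_i,\qquad U=\E\sum_i(v_iq_i-t_i).
\]
Let $\mathcal O_n$ be the set of outcomes of all optimal mechanisms under all structures satisfying \eqref{pv}. The buyer-optimal problem maximizes $U$ over $\mathcal O_n$, so the seller's ties are broken in the buyers' favor, as in \citet{CY}. We denote its supremum by $U_n^*$. The seller-worst problem minimizes $R$.

\section{Main results}\label{results}

For $r,b\ge0$, let
\[
A(r,b)=\int_0^b\min\{1,r/y\}\,\mathrm dy,
\]
which equals $r+r\log(b/r)$ when $0<r\le b$. A variable $Y\in[r,B]$ is \emph{truncated Pareto} with profit $r$ and top $B$ if $\Pr(Y\ge y)=r/y$ on $[r,B]$. Its mean is $A(r,B)$, and every price in $[r,B]$ earns $r$. Define
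\begin{equation}\label{S}
S_n(r)=\inf_{b\ge0}\big\{A(r,b)+\E(M_n-p-b)^+\big\}.
\end{equation}
This function is nondecreasing and concave. Taking $b=0$ gives $S_n\le m_n$, and $A(r,b)\ge\min\{r,b\}$ gives $S_n(r)\ge r$ on $[0,m_n]$. Let
\[
\mathcal T_n=\big\{(p+r,u):\ 0\le r\le m_n,\ \ 0\le u\le S_n(r)-r\big\}.
\]

\begin{theorem}\label{main}
For every prior $H$ on $[0,\infty)$ with finite, positive variance, the Hausdorff distance between $\mathcal O_n$ and $\mathcal T_n$ is $o(m_n)$. The same is true if the seller is restricted to dominant-strategy, ex post individually rational mechanisms.
\end{theorem}

Thus $p+S_n(r)$ is approximately the largest total surplus compatible with revenue $p+r$. The two terms in \eqref{S} are the two constraints on the designer. Below the cutoff $b$, demand cannot exceed $r/y$, or the seller would earn more than $r$ from the markup $y$. Above the cutoff, information cannot create more surplus than the highest value contains. Where $S_n(r)=m_n$, the frontier is efficient and $\mathcal T_n$ is the Roesler--Szentes triangle.

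Say that \emph{the highest value concentrates} if $\E|M_n-p-m_n|=o(m_n)$. This holds for every bounded prior, with $m_n\to\bar v-p$, where $\bar v$ is the top of the support. It also holds for the exponential distribution, under which $M_n$ has bounded variance and a diverging mean.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main},
\[
U_n^*=\sup_{0\le r\le m_n}\{S_n(r)-r\}+o(m_n).
\]
If the highest value concentrates, then $(\mathcal O_n-(p,0))/m_n$ converges to
\[
\{(\rho,u):\ 0\le\rho\le1,\ \ 0\le u\le\rho\log(1/\rho)\}.
\]
In that case $U_n^*/m_n\to1/e$, and $(R-p)/m_n\to1/e$ along every sequence of outcomes with $U/m_n\to1/e$.
\end{corollary}

\begin{proof}
The first claim is immediate. Under concentration, replacing $M_n-p$ by $m_n$ in \eqref{S} changes $S_n$ by $o(m_n)$, uniformly in $r$. The resulting infimum is $A(r,m_n)$. Finally, $\rho\log(1/\rho)$ has its unique maximum at $\rho=1/e$.
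\end{proof}

With values in $\{0,1\}$, the buyers therefore obtain $(1-p)/e$ in the limit and the seller obtains $p+(1-p)/e$. The seller-worst revenue tends to $p$: no disclosure yields $p$, and Lemma \ref{rev} below gives the matching bound. So the buyer-optimal and seller-worst outcomes stay apart as the market grows.

\section{Steps of the solution}\label{solution}

We first show that every outcome is close to $\mathcal T_n$. We then approximate each point of $\mathcal T_n$ by selecting one buyer, restoring private values, and solving the seller's problem.

\subsection{Preliminary lemmas}

Fix a structure satisfying \eqref{pv}. Order the interim values as $X=x_{(1)}\ge\dots\ge x_{(n)}$, and let
\[
\pi=\sup_{y>0}\,y\Pr(X\ge p+y).
\]
This is the profit of a monopolist with cost $p$ who faces the highest bidder.

\begin{lemma}\label{surplus}
We have $\pi\le m_n$, and every mechanism satisfies $R+U\le\E X\le p+S_n(\pi)$.
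\end{lemma}

\begin{proof}
By \eqref{pv}, $R+U=\E\sum_ix_iq_i\le\E X$ and $X\le\E[M_n\mid s]$. Jensen's inequality gives $\E(X-p-b)^+\le\E(M_n-p-b)^+$. With $b=0$, Markov's inequality gives $\pi\le m_n$. For any $b\ge0$,
\[
\E(X-p)^+=\int_0^b\Pr(X>p+y)\,\mathrm dy+\E(X-p-b)^+\le A(\pi,b)+\E(M_n-p-b)^+.\qedhere
\]
\end{proof}

For $k\in\{1,\dots,n-1\}$ and $a>0$, define \emph{auction $(k,a)$} as follows. Rank the bids, breaking ties by index. If the highest bid is at least $a$, it wins. Otherwise each of the $k$ highest bids wins with probability $1/k$. This rule is monotone in each buyer's bid, so the usual threshold payments make it dominant-strategy incentive compatible and ex post individually rational.

Its revenue is $x_{(k+1)}$ if no bid reaches $a$, and $x_{(2)}$ if at least two do. If exactly one does, its revenue is $x_{(k+1)}/k+(1-1/k)a$. In all cases it earns at least
\begin{equation}\label{ka}
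x_{(k+1)}\ind\{X<a\}+\Big(\frac{x_{(k+1)}}k+\Big(1-\frac1k\Big)a\Big)\ind\{X\ge a\}.
\end{equation}

\begin{lemma}\label{rev}
For $n\ge2$, every optimal mechanism has $R\ge p+\pi-\eta_n$, where
\[
\eta_n=\frac{\sigma}{\sqrt n}+\frac{(1+\log n)(p+m_n)}{n-1}\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Let $a=p+y$ and draw $k$ uniformly. Put $\bar x=\frac1n\sum_ix_i$. The average of $x_{(k+1)}$ over $k$ is at least $\bar x-X/(n-1)$. The average of $1/k$ is at most $(1+\log n)/(n-1)$. By \eqref{ka},
\[
R\ge\E\big[\bar x\,\ind\{X<a\}\big]+a\Pr(X\ge a)-\frac{1+\log n}{n-1}\,\E X.
\]
By \eqref{pv}, $\bar x=\E[\frac1n\sum_iv_i\mid s]$, so $\E|\bar x-p|\le\sigma/\sqrt n$. Hence $R\ge p+y\Pr(X\ge p+y)-\eta_n$. Take the supremum over $y$.
\end{proof}

These lemmas prove half of Theorem \ref{main}. Given $(R,U)\in\mathcal O_n$, set $r=\max\{\pi,R-p\}\in[0,m_n]$. Then
\begin{equation}\label{outer}
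|R-p-r|\le\eta_n\qquad\text{and}\qquad0\le U\le S_n(r)-r+\eta_n.
\end{equation}

\subsection{Selecting one buyer}

Fix $\varepsilon\in(0,1/4)$ and put $\gamma=1-3\varepsilon$. Divide $n$ roles into a \emph{balancing group} of size $\lceil\varepsilon n\rceil$, one \emph{stand-in}, and $N$ \emph{candidates}. Take $n$ large enough that $N\ge(1-2\varepsilon)n$. Draw an independent value from $H$ for each role. The roles will be assigned to the buyers by an independent, uniformly random permutation that is never disclosed.

The designer selects either a candidate or the stand-in. Let $v_I$ be the selected value. Let $C$ be the sum of $v_j-p$ over the unselected roles outside the balancing group.

\begin{lemma}\label{select}
For every $r\in(0,m_n]$ there are a selection rule and a random variable $Y$, neither of which uses the balancing group, such that:
\begin{enumerate}
\item[(a)] $Y$ is truncated Pareto with profit $\gamma r$ and mean $\gamma S_n(r)$;
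\item[(b)] $\E[v_I\mid Y]=p+Y$;
\item[(c)] $|\E[C\mid Y]|\le\Lambda_n$, where $\Lambda_n=o(\sqrt n)$ does not depend on $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the candidates' values as $Q(\xi_j)$, where $Q$ is the quantile function of $H$ and the ranks $\xi_j$ are independent and uniform. Let $\xi$ be the highest rank. Put $\xi_*=\varepsilon^{1/N}$, so that $\Pr(\xi\le\xi_*)=\varepsilon$, and let $Z=(Q(\xi)-p)^+\ind\{\xi>\xi_*\}$. For $b\ge0$,
\begin{equation}\label{tail}
\E(Z-b)^+\ge(1-\varepsilon)\E(M_N-p-b)^+\ge\gamma\,\E(M_n-p-b)^+.
\end{equation}
The first inequality holds because we discard the lowest $\varepsilon$ of the distribution. The second holds because the highest of $n$ ranks is among a given $N$ of them with probability $N/n$, independently of its size.

Since $S_n(r)\ge r$, there is a truncated Pareto variable $Y_0$ with profit $r$ and mean $S_n(r)$. By \eqref{S},
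\[
\E(Y_0-b)^+=(S_n(r)-A(r,b))^+\le\E(M_n-p-b)^+ .
\]
Let $Y$ have the law of $\gamma Y_0$. This gives (a). Since $(\gamma Y_0-b)^+\le\gamma(Y_0-b)^+$, inequality \eqref{tail} yields $\E(Y-b)^+\le\E(Z-b)^+$ for all $b\ge0$.

Let $\xi_0\in[\xi_*,1)$ be the largest number for which $Z_0=Z\ind\{\xi>\xi_0\}$ has mean $\E Y$. It exists by continuity, and maximality implies $Q>p$ on $(\xi_0,1)$. Put $z_0=\inf_{t>\xi_0}Q(t)-p$. For $b\ge z_0$ we have $\E(Z_0-b)^+=\E(Z-b)^+$. On $[0,z_0]$, the function $\E(Z_0-b)^+$ is affine, and at both endpoints it is at least the convex function $\E(Y-b)^+$. Thus $Z_0$ dominates $Y$ in the convex order. By the martingale coupling theorem of \citet{St}, we can generate $Y$ from $Z_0$ and independent noise so that $\E[Z_0\mid Y]=Y$.

Select the highest-ranked candidate if $\xi>\xi_0$, and the stand-in otherwise. Let $\omega=\max\{\xi,\xi_0\}$. Then $\E[v_I-p\mid\omega]=Z_0$, and $Y$ is generated from $\omega$ alone. This gives (b).

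Given $\omega$, the unselected candidates' ranks are uniform on $[0,\omega]$. An unselected stand-in contributes zero to $\E[C\mid\omega]$. Since $\int_0^1(Q-p)=0$, the Cauchy--Schwarz inequality gives
\[
|\E[C\mid\omega]|\le\frac N\omega\Big|\int_\omega^1(Q-p)\Big|
\le\frac{N\sqrt{1-\xi_*}}{\xi_*}\Big(\int_{\xi_*}^1(Q-p)^2\Big)^{1/2}=:\Lambda_n.
\]
Now $N(1-\xi_*)\le\log(1/\varepsilon)$, and the last integral tends to zero because the variance is finite. This gives (c).
\end{proof}

\subsection{Restoring private values}

The term $D(Y)=\E[C\mid Y]$ is the news that the selected buyer's signal carries about the others. We remove it by occasionally calling off the selection.

\begin{lemma}\label{balance}
For all sufficiently large $n$ and every $r\in(0,m_n]$, there is a structure satisfying \eqref{pv} in which each signal equals the buyer's interim value and:
\begin{enumerate}
\item[(a)] with probability $1-\varepsilon$, a uniformly random buyer has interim value $p+Y$, where $Y$ is independent of his identity and has the law in Lemma \ref{select}(a), and all others have interim value $p$;
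\item[(b)] with probability $\varepsilon$, all buyers have interim value $p'=p-(1-\varepsilon)\E Y/(\varepsilon n)\in[0,p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be the sum of $v_j-p$ over the balancing group, and set
\[
h=\frac{\ind\{T>0\}-\Pr(T>0)}{\E T^+}.
\]
Then $\E h=0$, $\E[hT]=1$, and $|h|\le1/\E T^+$. By the central limit theorem, $\E T^+$ is at least a positive constant times $\sqrt n$. So $|D(Y)h|\le\varepsilon$ for large $n$, uniformly in $r$. \emph{Keep} the selection with probability
\[
(1-\varepsilon)\big(1-D(Y)h\big)\in[0,1],
\]
and otherwise call it off.

The balancing group is independent of $Y$, the selection, and the other values. Since $\E h=0$, the event of keeping has probability $1-\varepsilon$ and is independent of these variables. Conditional on keeping and on $Y$, the means of $v_I$ and $C$ therefore remain $p+Y$ and $D(Y)$. The mean of $T$ becomes
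\[
\E\big[T(1-D(Y)h)\mid Y\big]=-D(Y).
\]
So the unselected values have conditional total mean exactly $(n-1)p$.

Now assign the roles by the secret permutation. The buyers' values are still i.i.d.\ with law $H$. Given keeping, $Y$, and the selected buyer's identity, the other buyers are exchangeable, so each has mean $p$. Given only that the selection was called off, all buyers have a common mean $p'\ge0$. It solves $p=(1-\varepsilon)(p+\E Y/n)+\varepsilon p'$.

Tell each buyer only his own conditional mean. The signal profile reveals exactly what we have just conditioned on. Hence $\E[v_i\mid s]=s_i$, which gives \eqref{pv}.
\end{proof}

\subsection{The seller's response}

\begin{lemma}\label{response}
Let $n\ge3$. Under the structure in Lemma \ref{balance}, the optimal revenue is
\[
R^*=(1-\varepsilon)(p+\gamma r)+\varepsilon p'.
\]
Every $U\in[0,(1-\varepsilon)\gamma(S_n(r)-r)]$ arises from an optimal mechanism that is dominant-strategy incentive compatible and ex post individually rational.
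\end{lemma}

\begin{proof}
Take any Bayesian incentive compatible, interim individually rational mechanism. Types $p$ and $p'$ pay, in expectation, at most their value times their winning probability. Every type of buyer $i$ above $p$ is certain that the others have type $p$. These types therefore face a common menu, as in a one-buyer problem. A posted price is optimal in such a problem \citep{RZ}. Applying this fact with cost $p$, the mean of $t_i-pq_i$ over these types is at most $\gamma r$. Summing over buyers and using $\sum_iq_i\le1$ bounds revenue by $R^*$.

Let $B$ be the top of $Y$, and fix $a\in\{p+\gamma r,\,p+B\}$. Make each buyer an offer that depends only on the others' reports:
\begin{enumerate}
\item[(i)] if they all report $p$, the good at price $a$;
\item[(ii)] if they all report $p'$, probability $1/n$ at unit price $p'$;
\item[(iii)] if one reports a value in $(p,a)$ and the rest report $p$, probability $1/(n-1)$ at unit price $p$.
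\end{enumerate}
Otherwise make no offer. A buyer accepts if his report is at least the unit price. Truthful reporting is dominant and ex post individually rational.

The allocation is feasible at every report profile. If (i) is accepted, nobody else has an offer. If someone is offered (iii), then either the buyer whose report lies in $(p,a)$ receives nothing, or two reports lie in $(p,a)$ and only those two buyers have offers. In the remaining case only offers (ii) are accepted.

Both choices of $a$ earn $R^*$. The high price leaves the buyers nothing, and the low price leaves them $(1-\varepsilon)(\E Y-\gamma r)$. Randomizing between the two gives the whole interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
One direction is \eqref{outer}. For the other, take $(p+r,u)\in\mathcal T_n$. If $r=0$, then $u=0$, and no disclosure attains the point. Otherwise Lemmas \ref{balance} and \ref{response} give the outcome
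\[
R=p+(1-\varepsilon)\gamma\big(r-S_n(r)/n\big),\qquad U=(1-\varepsilon)\gamma u.
\]
Each coordinate is within $(4\varepsilon+1/n)m_n$ of its target. The required $n$ does not depend on the point, and $\varepsilon$ was arbitrary. All mechanisms that we used are dominant-strategy and ex post individually rational, so the proof also covers the restricted seller.
\end{proof}

\section{Independent information structures}\label{indep}

How much of the buyers' surplus is due to correlation? We now restrict the designer to independent structures, which may be asymmetric. For $\rho\in[0,1]$, define the increasing, concave function
\[
\Phi(\rho)=\int_0^1\big(1-(1-\rho)^{1/y}\big)\,\mathrm dy.
\]
Substituting $\rho=1-e^{-c}$ gives
\[
\kappa:=\max_\rho\{\Phi(\rho)-\rho\}=\max_{c>0}\ c\int_c^\infty\frac{e^{-t}}t\,\mathrm dt\approx0.2815.
\]

\begin{theorem}\label{ind}
Let $H$ have finite, positive variance, and consider outcomes of independent structures.
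\begin{enumerate}
\item[(a)] Suppose that $H$ is unbounded and the highest value concentrates. Then, uniformly over these outcomes,
\[
(R+U)/m_n\le\Phi(\min\{1,R/m_n\})+o(1).
\]
For every $\rho\in[0,1]$, symmetric independent structures attain $(R,R+U)/m_n\to(\rho,\Phi(\rho))$. In particular, the buyers' best surplus is $(\kappa+o(1))m_n$, with or without symmetry.
\item[(b)] Suppose that $H$ is bounded. Then the upper limit of the buyers' best surplus is strictly below $(\bar v-p)/e$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app-ind}.
\end{proof}

In case (a), no given buyer can have an appreciable chance of an interim value of order $m_n$. Under independence, the number of such buyers is then approximately Poisson, however asymmetric the signals are. Correlation lets the designer make this number one. It raises the buyers' best surplus by about $31$ percent, while asymmetry alone adds nothing at this scale.\footnote{For binary values, \citet{CY} show that their optimal signal distribution converges to no disclosure, and they describe the buyers' surplus as vanishing. The surplus does not vanish. In their notation it is $n(1-k)(1-\theta)\sum_{i\ge n}\theta^i/i$. At the feasible choice $\theta=1-c/n$ we have $k\to p$, and the expression tends to $(1-p)\,c\int_c^\infty e^{-t}t^{-1}\,\mathrm dt$. Their optimum is thus at least $\kappa(1-p)$ in the limit.}

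\section{Discussion}\label{disc}

\subsection{Infinite variance}

In Lemma \ref{balance}, the news created by selection is small relative to the noise in the crowd's values. With heavier tails the two are of the same order. The sum of the losing bids then predicts the winner's value, and the seller can use it to set the reserve price.

\begin{proposition}\label{heavy}
If $H(v)=1-v^{-\alpha}$ on $[1,\infty)$ with $1<\alpha<2$, then the Hausdorff distance between $\mathcal O_n$ and $\mathcal T_n$ is not $o(m_n)$.
\end{proposition}

\begin{proof}
See Appendix \ref{app-heavy}.
\end{proof}

Theorem \ref{main} covers every $\alpha>2$, so the threshold within the Pareto family is $\alpha=2$.

\subsection{Several goods}

Our method never computes the optimal mechanism for a general structure. It therefore extends to a setting where no such computation is known. Suppose that there are $g$ goods, with $g$ fixed, and that values are additive. The value vectors are i.i.d.\ across buyers, with support $\prod_{l=1}^g[0,\bar v_l]$, where each $\bar v_l>0$. They may be correlated across goods. Condition \eqref{pv} applies to each good. Let $p_l$ be the mean value of good $l$, and put $p=\sum_lp_l$ and $m=\sum_l(\bar v_l-p_l)$.

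\begin{proposition}\label{goods}
In this setting, $\mathcal O_n$ converges in Hausdorff distance to
\[
\{(p+r,u):\ 0\le r\le m,\ \ 0\le u\le r\log(m/r)\}.
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app-goods}.
\end{proof}

The buyers' best share is again $1/e$, although the seller is free to bundle.

\section{Conclusion}\label{concl}

With i.i.d.\ values of finite variance and signals that keep values private, a large optimal auction has approximately the outcomes of a monopoly. The crowd sets the seller's opportunity cost, and the designer chooses the customer and what he learns. When the highest value concentrates, the buyers can secure a share $1/e$ of the allocative gain, and they need correlated signals to do so.

The characterization is asymptotic. Lemmas \ref{surplus} and \ref{rev} hold for every $n\ge2$, but we have not found the exact optimum for a fixed number of buyers. Nor do our bounds apply to signals that make values interdependent.

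\appendix
\section{Omitted proofs}

\subsection{Proof of Theorem \ref{ind}}\label{app-ind}

We use the following form of the optimal auction theorem \citep{My,MS}. Let independent, bounded values be $y_i(\xi_i)$, where $y_i(\cdot)$ is nonincreasing and $\xi_i$ is uniform. Let $\Gamma_i$ be the concave envelope of $\xi\mapsto\xi y_i(\xi)$. The optimal revenue is $\E\max_i\Gamma_i'(\xi_i)^+$. It is attained, in dominant strategies, by any monotone rule that maximizes the ironed virtual surplus and treats the types in each ironed interval alike.

\paragraph{Part (a), upper bound.}
Since $H$ is unbounded, $m_n\to\infty$. Concentration then gives $\E|M_n-m_n|=o(m_n)$. Put $y_i=\min\{x_i/m_n,1\}$. As in Lemma \ref{surplus},
\[
R+U\le m_n\E\max_iy_i+\E(M_n-m_n)^+=m_n\big(\E\max_iy_i+o(1)\big).
\]
Let $\rho$ be the optimal revenue for the values $y_i$. The seller can run that auction on capped bids, so $\rho\le\min\{1,R/m_n\}$. With $a_i(w)=\Pr(\Gamma_i'(\xi_i)>w)$,
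\[
\rho=\int_0^1\rho(w)\,\mathrm dw,\qquad\text{where }\rho(w)=1-\prod_i(1-a_i(w)).
\]
Moreover, $\xi y_i(\xi)\le\int_0^\xi(\Gamma_i')^+=\int_0^1\min\{\xi,a_i(w)\}\,\mathrm dw$. Dividing by $\xi$ and moving the maximum inside the integral gives
\[
\E\max_iy_i\le\int_0^1\E\max_i\min\{1,a_i(w)/\xi_i\}\,\mathrm dw
=\int_0^1\!\!\int_0^1\Big(1-\prod_i\big(1-a_i(w)/y\big)^+\Big)\,\mathrm dy\,\mathrm dw.
\]

Next, $wa_i(w)\le\max\Gamma_i\le\E y_i\le p/m_n$. So for fixed $w,y>0$, we have $\max_ia_i(w)/y\to0$ uniformly over structures. Both $\prod_i(1-a_i(w)/y)$ and $(1-\rho(w))^{1/y}$ then have the form $\exp(-(1+o(1))\sum_ia_i(w)/y)$, and their difference tends to zero uniformly. Dominated convergence and the concavity of $\Phi$ give
\[
\E\max_iy_i\le\int_0^1\Phi(\rho(w))\,\mathrm dw+o(1)\le\Phi(\rho)+o(1).
\]

\paragraph{Part (a), attainment.}
Fix $c>0$ and $\delta\in(0,1)$, and let $b=(1-\delta)m_n$. For large $n$, let $Y\in[0,1]$ satisfy $\Pr(Y\ge y)=c/(n\max\{y,\delta\})$ on $(0,1]$. Put $\tau=\E Y=O(1/n)$. Choose $z$ so that $z+(b-z)\tau=p$, and note that $z\to p$.

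The law of $z+(b-z)Y$ is a feasible law of interim values. Indeed, $\Pr(M_n>b)\to1$ implies $n\Pr(v_i>b)\to\infty$. So the top $\tau$ of the prior eventually has mean at least $b$. Mixing this event with an uninformative event of probability $\tau$ gives a binary signal with posterior means $b$ and $z$. The desired law has the same mean and lies in $[z,b]$, so it comes from a garbling of this signal.

Give each buyer such a signal independently. The ironed virtual value is $b$ at the top and $z$ on the Pareto range. At the bottom atom, which is the only ironed interval, it is $z-(b-z)c/(n-c/\delta)$. This lies in $(0,z)$ for large $n$. Hence it is optimal to allocate to a highest interim value, and
\[
\frac R{m_n}\to(1-\delta)(1-e^{-c}),\qquad
\frac{R+U}{m_n}\to(1-\delta)\int_0^1\big(1-e^{-c/\max\{y,\delta\}}\big)\,\mathrm dy.
\]
Letting $\delta\to0$ slowly gives the point with $\rho=1-e^{-c}$. The endpoints follow from the continuity of $\Phi$.

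\paragraph{Part (b).}
Put $m=\bar v-p$ and $a=p+m/(2e)$. By Corollary \ref{cor}, it suffices to rule out a sequence of outcomes with $U\to m/e$. Pass to a subsequence along which $\sum_i\Pr(x_i\ge a)$ either diverges or stays bounded.

If it diverges, independence gives $\Pr(x_{(k+1)}\ge a)\to1$ for each fixed $k$. Let $\pi'=\sup_{y>0}y\Pr(X\ge a+y)$. Applying \eqref{ka} to the auctions $(k,a+y)$ gives $R\ge a+(1-1/k)\pi'-o(1)$. Also,
\[
R+U\le a+A(\pi',\bar v-a)\le a+\pi'+(\bar v-a)/e.
\]
Since $k$ is arbitrary, $\limsup U\le(\bar v-a)/e<m/e$.

If it stays bounded, note that $\Pr(x_i\ge a)\le p/a<1$ for each $i$. Independence then gives $\Pr(X<a)\ge\delta$ for some $\delta>0$. Therefore
\[
\E(X-p)^+\le\int_0^{m/e}\Pr(X>p+y)\,\mathrm dy+\int_{m/e}^m\frac\pi y\,\mathrm dy\le\frac me-\frac{\delta m}{2e}+\pi.
\]
Lemmas \ref{surplus} and \ref{rev} again give $\limsup U<m/e$. \qed

\subsection{Proof of Proposition \ref{heavy}}\label{app-heavy}

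Measure all values in units of $n^{1/\alpha}$. Then $p\to0$, and $M_n$ converges in law to a variable $F$ with $\Pr(F\le y)=\exp(-y^{-\alpha})$. Fix $\beta\in(1,\alpha)$. The bound $\Pr(M_n>y)\le y^{-\alpha}$ shows that $M_n$ is bounded in $L^\beta$.

The sum $T=\sum_i(v_i-p)$ is also bounded in $L^\beta$. To see this, split each value according to whether it exceeds one unit, and center both parts. The sum of the lower parts has bounded variance. For the upper parts use $\E|\sum_iW_i|^\beta\le2\sum_i\E|W_i|^\beta$, which holds for independent, centered $W_i$ \citep{vBE}.

It follows that $m_n\to\E F$ and that $S_n$ converges uniformly to
\[
S(r)=\inf_{y\ge0}\{A(r,y)+\E(F-y)^+\}.
\]
Choose a large $b$ and set $r=b\Pr(F>b)$, so that $r\sim b^{1-\alpha}$ as $b\to\infty$. The expression in braces has derivative $\min\{1,r/y\}-\Pr(F>y)$. Since $y\Pr(F>y)$ is unimodal, the infimum is at $0$ or at $b$. The value at $b$ tends to zero as $b\to\infty$, while the value at $0$ is $\E F$. We may thus fix $b$ so that
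\begin{equation}\label{choice}
S(r)=A(r,b)+\E(F-b)^+\ge r\log(b/r)>\frac\alpha{\alpha-1}\,b^{1-\alpha}.
\end{equation}

Suppose that the Hausdorff distance were $o(m_n)$. Then some outcomes would satisfy $R\to r$ and $R+U\to S(r)$. Posted prices give $\Pr(X>y)\le\min\{1,R/y\}$, so
\[
R+U\le\int_0^b\Pr(X>y)\,\mathrm dy+\E(X-b)^+\le A(R,b)+\E(M_n-b)^+\to S(r).
\]
Both terms must be asymptotically tight. Tightness of the first gives $\Pr(X\ge r-\delta)\to1$ for each $\delta>0$. For the second, let $G=\{X>b\}$. By \eqref{pv},
\[
\E(X-b)^+\le\E[(M_n-b)\ind_G]=\E(M_n-b)^+-\E\big[|M_n-b|\,\ind_{G\triangle\{M_n>b\}}\big].
\]
Since $F$ has no atom, we obtain
\begin{equation}\label{same}
\Pr(G\triangle\{M_n>b\})\to0,\qquad\E[(M_n-X)\ind_G]\to0,\qquad\Pr(G)\to r/b.
\end{equation}

Let $L=\sum_{j\ge2}(x_{(j)}-p)$ be the centered sum of the losing bids. By \eqref{pv}, $L=\E[T\mid s]-(X-p)$. So $L$ is bounded in $L^\beta$, and $\E L\to-S(r)$.

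Fix $t\in\mathbb R$. The seller can run a second-price auction with reserve $b$ if $L>t$ and reserve $r-\delta$ otherwise. This is truthful, because the highest bidder's reserve depends only on the other bids. It earns at least $b\Pr(G,L>t)+(r-\delta)\Pr(L\le t)-o(1)$. Since $R\to r$ and $\delta$ is arbitrary,
\[
\limsup\big(\Pr(G,L>t)-\Pr(G)\Pr(L>t)\big)\le0.
\]
Integrating over $t$, with the $L^\beta$ bound controlling the tails, gives $\limsup\operatorname{Cov}(\ind_G,L)\le0$.

On the other hand, given $M_n=y>b$, the other values are draws from the prior conditioned to lie below $y$. Uniformly in such $y$,
\[
\E[T-(M_n-p)\mid M_n=y]=-(n-1)\frac{\E[(v_1-p)\ind\{v_1>y\}]}{\Pr(v_1\le y)}\ge-\frac\alpha{\alpha-1}\,b^{1-\alpha}-o(1).
\]
By \eqref{same} and uniform integrability, $\E[L\ind_G]$ differs from $\E[(T-M_n+p)\ind\{M_n>b\}]$ by $o(1)$. Hence, by \eqref{choice},
\[
\liminf\operatorname{Cov}(\ind_G,L)\ge\frac rb\Big(S(r)-\frac\alpha{\alpha-1}\,b^{1-\alpha}\Big)>0,
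\]
a contradiction. \qed

\subsection{Proof of Proposition \ref{goods}}\label{app-goods}

\paragraph{Upper bound.}
Define $\pi_l$ for each good as in Section \ref{solution}. Selling the goods separately by the auctions of Lemma \ref{rev} shows that $R\ge p+\sum_l\pi_l-o(1)$. Lemma \ref{surplus} and the log-sum inequality give
\[
R+U\le p+\sum_lA(\pi_l,\bar v_l-p_l)\le p+A\Big(\sum_l\pi_l,\,m\Big).
\]
The argument for \eqref{outer} now places every outcome within $o(1)$ of the stated set.

\paragraph{Attainment.}
Fix $\rho\in(0,1)$ and a small $\delta>0$. Let $w^0=(p_j-\delta)_j$, and obtain $w^l$ from $w^0$ by replacing coordinate $l$ with $\bar v_l-\delta$. These vectors are interior to the support. Each is therefore the mean under a bounded density with respect to the prior, for example an exponential tilt. Let $f_l$ be the mixture of the densities for $w^0$ and $w^l$ under which good $l$ has mean $p_l+(\bar v_l-p_l)A(\rho,1)$.

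Independently for each buyer $i$, assign label $l$ with probability $\lambda f_l(v_i)$ and no label with the remaining probability, where $\lambda>0$ is small and fixed. With probability tending to one, every label occurs. In that event, choose one holder of each label at random and tell all buyers who was chosen for which good. Otherwise announce failure and disclose nothing more.

Given the names, the chosen buyers' values are independent, have densities $f_l$, and are independent of the other buyers' values. The other buyers share a mean vector $z$, and $z_l\to p_l$. Give chosen buyer $l$ a garbling of the mixture component from which he was drawn. For large $n$, it can be chosen so that his interim value for good $l$ is $z_l+Y_l$, where $Y_l$ is truncated Pareto with top $\bar v_l-\delta-z_l$. The mean determines its profit $r_l$, which tends to $\rho(\bar v_l-p_l)$ as $n\to\infty$ and then $\delta\to0$. His interim value for each other good $j$ is the constant $p_j-\delta<z_j$. Condition \eqref{pv} holds by conditional independence.

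Even a seller who heard the names could earn at most $\sum_l(z_l+r_l)$, by the one-buyer bound used in Lemma \ref{response}. The seller attains this amount by asking all buyers to repeat the announcement and canceling the sale if they disagree. Good $l$ is then offered to chosen buyer $l$ at the bottom or the top of his range, and is sold to an unchosen buyer at $z_l$ if he declines. After a failure, the goods are sold at their common interim values.

Randomizing between the bottom and top prices gives the buyers any surplus between $0$ and $\sum_l(\E Y_l-r_l)$, conditional on success. As $n\to\infty$ and $\delta\to0$, these outcomes approach $\{p+\rho m\}\times[0,\rho m\log(1/\rho)]$. Finitely many such segments approximate the stated set to any given accuracy. \qed

\end{document}
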